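\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\mean}[1]{\overline{#1}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ind}{\mathbf 1}

\title{Sharp limits on the gain of entrainment in occupancy models with a shared ribosome pool}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the one-site occupancy model of translation, periodic inputs cannot outperform constant inputs with the same averages. We determine how far this conclusion survives when several mRNA species, each with its own release rate, share the ribosomes. Inputs and outputs are weighted by ribosome residence times. Suppose that the total weighted input takes values in $[\ell,L]$ and has average $\rho$. We find in closed form the supremum of the average throughput over the number of species, their release rates, and all periodic inputs. As a consequence, the ratio of periodic to constant throughput never exceeds $\max_{\rho>0}(1+1/\rho)(1-e^{-\rho})=1.2984\ldots$. With sufficiently many species and large input amplitudes, \emph{all} the species can approach this factor simultaneously. Without amplitude bounds, we also find the exact supremum over release rates when the average weighted input of each species is prescribed. Finally, for fixed release rates, fixed $\rho$, and no amplitude bounds, the best throughput falls short of $1-e^{-\rho}$ by $\Theta(1/M)$, where $M$ is an explicit effective number of species.
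\end{abstract}

\section{Introduction}

Transcript abundances oscillate during the cell cycle and during the day, and different transcripts peak at different times. All these transcripts are translated by one pool of ribosomes. It is therefore natural to ask how much a cell can gain by letting them take turns.

For a single transcript the answer is known. Ali Al-Radhawi, Margaliot, and Sontag~\cite{AMS} studied the occupancy model
\begin{equation}\label{eq:one}
\dot x=u_0(t)(1-x)-u_1(t)x ,
\end{equation}
where $x$ is the fraction of bound ribosomes, and $u_0$ and $u_1$ represent the abundances of mRNA and tRNA. They proved that constant inputs maximize the average of $u_1x$ among all periodic inputs with given averages, and extended this to certain cascades. They proposed that oscillations in such systems point to a time-varying objective.

Model~\eqref{eq:one} lumps all transcripts into one species. Here we remove this simplification, keep the objective time-invariant, and compute the largest gain that results.

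\subsection{Motivation: Occupancy models with a shared pool}

Let $Z$ denote a free ribosome, and let $X_k$ denote a ribosome bound to the $k$th of $m$ mRNA species. Writing the reactions of~\cite{AMS} once for each species gives
\begin{align*}
{\rm mRNA}_k+Z&\to X_k,\\
{\rm tRNA}+X_k&\to Z+{\rm mRNA}_k+P_k ,
\end{align*}
where $P_k$ is the $k$th protein. If mRNA and tRNA are abundant and the ribosome concentration is normalized to one, mass-action kinetics yields
\begin{equation}\label{eq:sys}
\dot x_k=u_k(t)\,z-\lambda_kx_k,\quad k=1,\dots,m,\qquad z:=1-\sum_{k=1}^m x_k .
\end{equation}
The input $u_k$ is the abundance of species $k$, and $\lambda_k>0$ is its \emph{release rate}. A time-varying tRNA level common to all species can be absorbed in the time variable (Remark~\ref{r:trna}), so the case $m=1$ is equivalent to~\eqref{eq:one}. The same equations describe several substrates competing for one enzyme.

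The residence time $1/\lambda_k$ may be regarded as the length of the $k$th transcript. Then $\sum_k u_k/\lambda_k$, which we call the \emph{total load}, is the total length of the mRNA present. Protein $k$ is produced at rate $\lambda_kx_k$, so $\sum_k x_k$ is the rate at which protein mass is produced. Its average $J$ is the \emph{throughput}.

\subsection{Gain of entrainment}

Constant inputs with total load $\rho$ give $J=\rho/(1+\rho)$. The gain of entrainment is the improvement obtained from periodic inputs with the same averages. We prove three results about its size.

First, suppose that the total load stays in $[\ell,L]$ and has average $\rho\in(\ell,L)$. The supremum of $J$ over the number of species, the release rates, and the periodic inputs is exactly
\begin{equation}\label{eq:Jstar}
J^*(\ell,\rho,L):=\frac{L}{1+L}-\left(\frac{L}{1+L}-\frac{\ell}{1+\ell}\right)\left(\frac{L-\rho}{L-\ell}\right)^{1+L}
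\end{equation}
(Theorem~\ref{t:exact}). With enough species, this gain can be shared so that every protein gains almost the full factor (Theorem~\ref{t:all}). For $\ell=0$ and $L\to\infty$ the value~\eqref{eq:Jstar} tends to $1-e^{-\rho}$. It follows that the theorem of~\cite{AMS} extends to~\eqref{eq:sys} up to a factor of $1.2984\ldots$, and up to no smaller factor.

Second, if the average loads $\rho_1,\dots,\rho_m$ of the individual species are prescribed and amplitudes are not restricted, the supremum of $J$ over release rates and inputs is $1-\prod_k(1+\rho_k)^{-1}$ (Theorem~\ref{t:prod}).

Third, if the release rates are fixed and only the average total load $\rho$ is prescribed, the supremum of $J$ is $1-e^{-\rho}-\Theta(1/M)$, with constants depending only on $\rho$ (Theorem~\ref{t:M}). Here $M$ is the effective number of species of Solow and Polasky~\cite{SP}, a measure of diversity from ecology, evaluated on the release rates.

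Most earlier work concerns the sign of the gain. The case of~\eqref{eq:one} with constant $u_1$ was studied by Sadeghi et al.~\cite{Sadeghi} and Katriel~\cite{Katriel}. For the ribosome flow model with $n$ sites, Ofir et al.~\cite{Ofir} excluded a gain in several cases, and Massas and Margaliot~\cite{MM} recently excluded it in general. Katz et al.~\cite{Katz} showed that the gain vanishes to first order near constant inputs in a class of bilinear systems that includes master equations. Zhou~\cite{Zhou} showed that nonlinear steric hindrance can make it positive. Entrainment of transcripts that share a pool was proved by Raveh et al.~\cite{Raveh}.

System~\eqref{eq:sys} is also the forward equation of a single-server loss system with $m$ customer classes. Ross~\cite{Ross} conjectured that non-stationary arrivals increase losses. Niu~\cite{Niu} analyzed a two-state random environment with class-dependent service, and Heyman~\cite{Heyman} gave a counterexample to the conjecture. Thus it has long been known that time-varying arrivals can help a loss system. Our contribution is the size of the effect in~\eqref{eq:sys}, for which we know of no earlier sharp results when $m>1$.

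Section~\ref{s:goe} fixes the notation. Section~\ref{s:ocp} states the optimization problem and two operations on periodic inputs. Section~\ref{s:main} solves the problem, Section~\ref{s:fixed} treats prescribed loads and prescribed rates, and Section~\ref{s:disc} concludes. The more technical proofs are placed in the Appendix.

\section{Gain of entrainment}\label{s:goe}

A \emph{periodic input} is a bounded measurable function $u:\mathbb R\to\mathbb R^m_+$ with some period $T>0$. We write $\mean f:=\frac1T\int_0^Tf(t)\diff t$. In terms of $w:=(z,x_1,\dots,x_m)^\top$, system~\eqref{eq:sys} reads $\dot w=Q(t)w$, where $Q(t)$ is a Metzler matrix with zero column sums. The state space is the unit simplex. Let $\lambda_{\min}:=\min_k\lambda_k$.

\begin{lemma}\label{l:contr}
If $\dot\Delta=Q(t)\Delta$ and the entries of $\Delta$ sum to zero, then
\[
\|\Delta(t)\|_1\le e^{-\lambda_{\min}(t-s)}\|\Delta(s)\|_1\quad\text{for all }t\ge s .
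\]
Hence, for a $T$-periodic input,~\eqref{eq:sys} has a unique $T$-periodic solution in the simplex, and it attracts all solutions there. Along this solution, $z(t)>0$ for all $t$.
\end{lemma}
\begin{proof}
Let $Q_0$ be obtained from $Q$ by replacing every $\lambda_k$ by $\lambda_k-\lambda_{\min}$. For a vector with zero sum, $Q\Delta=Q_0\Delta-\lambda_{\min}\Delta$. Since $Q_0$ is Metzler with zero column sums, its flow does not increase the $\ell^1$ norm. This proves the inequality, so the period map is a contraction of the simplex. Positivity follows from $\dot z\ge\lambda_{\min}-(\lambda_{\min}+\sum_ku_k)z$.
\end{proof}

From now on $x_k$, $z$, and $w$ denote the periodic solution. Define the loads and their averages by
\[
r_k(t):=\frac{u_k(t)}{\lambda_k},\qquad r(t):=\sum_kr_k(t),\qquad \rho_k:=\mean{r_k},\qquad\rho:=\mean r .
\]
Averaging~\eqref{eq:sys} gives $\mean{x_k}=\mean{r_kz}$, so the throughput satisfies
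\begin{equation}\label{eq:J}
J:=\sum_k\mean{x_k}=1-\mean z=\mean{rz}.
\end{equation}
The constant input $\mean u$ leads to the equilibrium $x_k=\rho_k/(1+\rho)$. For $\rho>0$ and $\rho_k>0$, respectively, we measure the gain of entrainment by the ratios
\[
G:=\frac{1+\rho}{\rho}\,J,\qquad G_k:=\frac{1+\rho}{\rho_k}\,\mean{x_k}.
\]
Thus $G_k$ is the factor by which the average production rate of protein $k$ changes when $\mean u$ is replaced by $u$. It does not depend on how the proteins are weighted. Since $G$ is the average of the $G_k$ with weights $\rho_k/\rho$, we have
\begin{equation}\label{eq:minG}
\min_kG_k\le G .
\end{equation}

\begin{example}
The following informal computation shows where a gain comes from. Take two species with $\rho_1=\rho_2=1$ and $\lambda_1\ll\lambda_2$. Constant inputs give $x_1=x_2=1/3$. Now switch species~2 off during brief intervals, long enough for it to release its ribosomes, and supply species~1 only during these intervals. Let the intervals recur much faster than species~1 decays. Species~1 then meets no competition, and holds $1/2$ of the pool. For most of the time species~2 holds half of the remainder. Thus $J\approx3/4$ and $G\approx9/8$. Theorem~\ref{t:prod} makes this rigorous and shows that $9/8$ is the best possible factor for two species.
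\end{example}

\begin{remark}\label{r:trna}
Suppose that every $\lambda_k$ is multiplied by a common $T$-periodic tRNA level $v(t)$, bounded away from zero and infinity and normalized so that $\mean v=1$. In the time variable $s=\int_0^tv$ we recover~\eqref{eq:sys} with inputs $u_k/v$. The period, the average inputs, and the average production rates are unchanged. Hence all the results below cover this case, with $r/v$ as the total load.
\end{remark}

\section{Optimal control formulation}\label{s:ocp}

As in~\cite{AMS}, we combine a pointwise constraint with an integral constraint. Since we seek a bound valid for all systems of the form~\eqref{eq:sys}, we also optimize over the system.

\begin{problem}\label{p:main}
Fix $0\le\ell<\rho<L$. Find the supremum of $J$ over all $m$, all $\lambda_1,\dots,\lambda_m>0$, and all periodic inputs, of any period, such that $r(t)\in[\ell,L]$ for all $t$ and $\mean r=\rho$.
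\end{problem}

The bounds apply to the total load, and individual inputs may vanish. If only $m=1$ is allowed, the answer is $\rho/(1+\rho)$ by~\cite{AMS,Katriel}.

We build nearly optimal inputs using two operations. To \emph{run} a $T$-periodic input $u$ on an interval of length $D$ means to apply $\lfloor D/T\rfloor$ full periods of $u$, and then the constant $\mean u$ for the remaining time. The average input on the interval is then exactly $\mean u$, and bounds $\ell\le r\le L$ are preserved.

\begin{lemma}[Time sharing]\label{l:share}
Fix the release rates. Let $u^1,\dots,u^q$ be periodic inputs with periodic solutions $w^1,\dots,w^q$, and let $\theta_1,\dots,\theta_q>0$ sum to one. Consider the $D$-periodic input that runs $u^1,\dots,u^q$ on consecutive intervals of lengths $\theta_1D,\dots,\theta_qD$. Its average is $\sum_i\theta_i\mean{u^i}$. As $D\to\infty$, the average of its periodic solution over the $i$th interval tends to $\mean{w^i}$.
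\end{lemma}
\begin{proof}
Let $T_i$ be the period of $u^i$. By Lemma~\ref{l:contr}, the integral of the solution over the $i$th interval differs from $\theta_iD\,\mean{w^i}$ by at most $2/\lambda_{\min}+2T_i$ in the $\ell^1$ norm.
\end{proof}

The second operation adds a slow species that is supplied only while all the others are switched off.

\begin{lemma}[Nesting]\label{l:nest}
Consider~\eqref{eq:sys} with a periodic input and the corresponding averages $\rho_k$, $\mean{x_k}$, $\mean z$. Let $\theta\in(0,1)$, $b>0$, and $\varepsilon>0$. One can add a species, whose release rate is an integer power of two smaller than all the other rates, and choose a periodic input for the enlarged system with the following properties.
\begin{enumerate}
\item The new species has average load $\theta b$, and species $k$ has average load $(1-\theta)\rho_k$.
\item The average occupancy of the new species, that of species $k$, and the average of $z$ are within $\varepsilon$ of
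\[
\frac{\theta b}{1+\theta b},\qquad\frac{(1-\theta)\mean{x_k}}{1+\theta b},\qquad\frac{\theta+(1-\theta)\mean z}{1+\theta b},
\]
respectively.
\item If $b$ and the original total load lie in $[\ell,L]$, then so does the new total load.
\end{enumerate}
\end{lemma}
\noindent See Appendix A.1 for the proof.

\section{Occupancy models with a bounded total load}\label{s:main}

\subsection{A constraint on all periodic solutions}

An input is used most efficiently when many ribosomes are free. However, the ribosomes that bind at times when $z>\zeta$ can never fill more than a fraction $1-\zeta$ of the pool. This observation gives a family of inequalities in which neither $m$ nor the release rates appear.

\begin{lemma}\label{l:level}
Let $h:[0,1]\to\mathbb R$ be Lipschitz and non-decreasing, and let $H(s):=\int_s^1h(\zeta)\diff\zeta$. For every periodic input,
\begin{equation}\label{eq:level}
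\mean{r\,z\,h(z)}\le\mean{H(z)} .
\end{equation}
\end{lemma}
\begin{proof}
The periodic solution satisfies
\begin{equation}\label{eq:conv}
x_k(t)=\int_{-\infty}^te^{-\lambda_k(t-s)}u_k(s)z(s)\diff s .
\end{equation}
Fix $\zeta\in[0,1]$, and let
\[
S(t):=\sum_k\int_{-\infty}^te^{-\lambda_k(t-s)}u_k(s)z(s)\,\ind\{z(s)>\zeta\}\diff s .
\]
By~\eqref{eq:conv}, $S(t)\le1-z(t)$. We claim that also $S(t)\le1-\zeta$. If $z$ never exceeds $\zeta$, then $S\equiv0$. Otherwise let $t_0:=\sup\{s\le t: z(s)>\zeta\}$. By continuity $z(t_0)\ge\zeta$. The integrand vanishes on $(t_0,t]$ and the kernels are non-increasing, so $S(t)\le S(t_0)\le1-z(t_0)\le1-\zeta$. Averaging over $t$ gives
\begin{equation}\label{eq:cut}
\mean{rz\,\ind\{z>\zeta\}}=\mean S\le\mean{1-\max\{z,\zeta\}} .
\end{equation}
For $s\in[0,1]$ we have
\begin{align*}
h(s)&=h(0)+\int_0^1h'(\zeta)\,\ind\{s>\zeta\}\diff\zeta,\\
H(s)&=h(0)(1-s)+\int_0^1h'(\zeta)\,(1-\max\{s,\zeta\})\diff\zeta .
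\end{align*}
Multiply~\eqref{eq:cut} by $h'(\zeta)\ge0$, integrate over $\zeta$, and add $h(0)$ times the identity $\mean{rz}=1-\mean z$. This gives~\eqref{eq:level}.
\end{proof}

\subsection{The optimal throughput}

\begin{theorem}\label{t:exact}
For all $0\le\ell<\rho<L$, the supremum in Problem~\ref{p:main} equals the value $J^*(\ell,\rho,L)$ in~\eqref{eq:Jstar}. It can be approached using release rates that are distinct powers of two.
\end{theorem}
\begin{proof}
Let
\[
p:=\frac{L-\rho}{L-\ell}\in(0,1),\qquad\kappa:=\frac1{1+\ell}-\frac1{1+L}=\frac{L-\ell}{(1+\ell)(1+L)} .
\]
By~\eqref{eq:J}, we must show that the infimum of $\mean z$ is $\frac1{1+L}+\kappa p^{1+L}$.

\emph{The lower bound on $\mean z$.} Put $\sigma:=p^L$ and $\mu:=\sigma/(1+\ell)$, and define
\[
h(s):=\begin{cases}-\dfrac1{1+\ell},&s\le\sigma,\\[2ex]
-\dfrac1{1+L}-\kappa\left(\dfrac\sigma s\right)^{1+1/L},&s>\sigma,\end{cases}
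\qquad
b(s):=\begin{cases}\ell,&s\le\sigma,\\ L,&s>\sigma .\end{cases}
\]
The function $h$ is Lipschitz and non-decreasing, and $h\ge-1$. Let $\varphi(s):=\mu+sh(s)$, which plays the role of a switching function. Differentiation on each side of $\sigma$ gives
\begin{equation}\label{eq:ode}
1+h(s)+b(s)\varphi'(s)=0,\qquad s\ne\sigma .
\end{equation}
On $[0,\sigma]$ we have $\varphi(s)=(\sigma-s)/(1+\ell)\ge0$. On $(\sigma,1]$, Eq.~\eqref{eq:ode} gives $\varphi'\le0$, and hence $\varphi\le0$. Therefore $a\varphi(s)\ge b(s)\varphi(s)$ for all $a\in[\ell,L]$ and $s\in[0,1]$.

The function $s-H(s)+b(s)\varphi(s)$ is continuous because $\varphi(\sigma)=0$, and its derivative vanishes by~\eqref{eq:ode}. It is therefore equal to its value at $s=1$, namely
\[
c:=1+L\varphi(1)=\frac1{1+L}+L\mu-L\kappa p^{1+L}.
\]
Thus, along the periodic solution,
\[
z-H(z)+rzh(z)+\mu r\ge c .
\]
Averaging and applying Lemma~\ref{l:level} gives $\mean z\ge c-\mu\rho$. Since $\mu(L-\rho)=(1+L)\kappa p^{1+L}$, this is the required bound.

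\emph{The construction.} Start from one species with release rate $1$ and constant load $\ell$, so that $\mean z=\frac1{1+L}+\kappa$. Fix $n\ge1$, and apply Lemma~\ref{l:nest} $n$ times with $b=L$ and $\theta=1-p^{1/n}$. The total load remains in $[\ell,L]$. Each step multiplies $L-\mean r$ by exactly $1-\theta$, so the final average load is $L-p(L-\ell)=\rho$. Since
\[
\frac{\theta+(1-\theta)\mean z}{1+\theta L}-\frac1{1+L}=\frac{1-\theta}{1+\theta L}\left(\mean z-\frac1{1+L}\right),
\]
the final value of $\mean z$ can be made arbitrarily close to
\[
\frac1{1+L}+\frac{\kappa\,p}{(1+\theta L)^n}.
\]
As $n\to\infty$ we have $n\theta\to-\log p$, and so $(1+\theta L)^{-n}\to p^L$.
\end{proof}

For instance, $J^*(1,2,3)=47/64$, while constant inputs give $2/3$. The numerical example in~\cite{AMS} uses $\ell=0.001$, $\rho=2$, $L=10$, and obtains a gain of about $20\%$ from a time-varying objective. For the same three parameters, the supremum in Theorem~\ref{t:exact} is a gain of about $25\%$ with a time-invariant objective.

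\begin{remark}
Lemma~\ref{l:level} uses only that the $k$th kernel in~\eqref{eq:conv} is non-negative, is non-increasing, and has integral $1/\lambda_k$. Hence the bound $J\le J^*$ remains valid if a bound ribosome passes through a linear chain of elongation steps with constant rates. In that case $x_k$ is the total occupancy of the $k$th chain and $1/\lambda_k$ is the mean residence time in it.
\end{remark}

\subsection{All species can gain the optimal factor}

The nested input favors the slow species. By~\eqref{eq:minG}, a factor that is common to all species cannot exceed $(1+\rho)J^*/\rho$. The next result shows that this bound is also sharp.

\begin{theorem}\label{t:all}
Fix $0\le\ell<\rho<L$ and $\varepsilon>0$. For all sufficiently large $m$, system~\eqref{eq:sys} with $\lambda_k=2^k$ has a periodic input such that $r(t)\in[\ell,L]$, $\mean r=\rho$, all $\rho_k$ are positive, and
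\[
G_k>\frac{1+\rho}{\rho}\,J^*(\ell,\rho,L)-\varepsilon,\qquad k=1,\dots,m .
\]
\end{theorem}
\noindent The proof, in Appendix A.2, shifts the nested input along the list of species, so that almost every species takes each position in turn.

\begin{corollary}\label{c:const}
Over all systems~\eqref{eq:sys} and all periodic inputs with positive averages,
\[
\sup G=\sup\min_kG_k=\max_{\rho>0}\Big(1+\frac1\rho\Big)(1-e^{-\rho})=1.2984\ldots
\]
\end{corollary}
\begin{proof}
Every periodic input satisfies the constraints of Problem~\ref{p:main} with $\ell=0$ and every large $L$, and $J^*(0,\rho,L)\to1-e^{-\rho}$ as $L\to\infty$. Now apply Theorems~\ref{t:exact} and~\ref{t:all} and~\eqref{eq:minG}. The maximum is attained at the positive root $\rho=1.793\ldots$ of $e^\rho=1+\rho+\rho^2$.
\end{proof}

\section{Gain of entrainment with prescribed loads or rates}\label{s:fixed}

The constructions above use many species and a wide range of release rates. We now determine what is lost when these are limited. In this section the amplitude and the period of the input are not restricted.

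\subsection{Prescribed loads}

\begin{theorem}\label{t:prod}
For all release rates, all periodic inputs, and all $S\subseteq\{1,\dots,m\}$,
\begin{equation}\label{eq:prod}
\sum_{k\in S}\mean{x_k}\le1-\prod_{k\in S}\frac1{1+\rho_k}.
\end{equation}
Conversely, given $\rho_1,\dots,\rho_m>0$, there are release rates and periodic inputs with these average loads for which $(\mean{x_1},\dots,\mean{x_m})$ is arbitrarily close to the vector with entries
\begin{equation}\label{eq:vertex}
\frac{\rho_k}{(1+\rho_1)\cdots(1+\rho_k)},\qquad k=1,\dots,m .
\end{equation}
In particular, each inequality~\eqref{eq:prod} is sharp, and the supremum of $J$ over the release rates and the inputs with these average loads is $1-\prod_k(1+\rho_k)^{-1}$.
\end{theorem}
\begin{proof}
Let $z_k>0$ be the periodic solution of $\dot z_k=\lambda_k(1-z_k)-u_kz_k$. This is the free fraction that species $k$ would leave in a pool of its own. Set $Y_S:=1-\sum_{k\in S}x_k$, $Z_S:=\prod_{k\in S}z_k$, and $c_S:=\sum_{k\in S}(\lambda_k+u_k)$. Since $x_k=Y_{S\setminus\{k\}}-Y_S$ for $k\in S$, and $z\le Y_S$, we have
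\[
\dot Y_S\ge\sum_{k\in S}\lambda_kY_{S\setminus\{k\}}-c_SY_S,\qquad
\dot Z_S=\sum_{k\in S}\lambda_kZ_{S\setminus\{k\}}-c_SZ_S .
\]
We show that $Y_S\ge Z_S$ by induction on $|S|$. Both equal one if $S$ is empty. Otherwise the induction hypothesis implies that $f:=Y_S-Z_S$ satisfies $\dot f\ge-c_Sf$. Hence $f(t)=f(t+T)\ge e^{-T\mean{c_S}}f(t)$, and so $f(t)\ge0$.

Averaging $\dot z_k/z_k$ gives $\mean{1/z_k}=1+\rho_k$. Two applications of Jensen's inequality now yield
\[
\mean{Y_S}\ge\mean{Z_S}\ge\exp\Big(\sum_{k\in S}\mean{\log z_k}\Big)\ge\prod_{k\in S}\frac1{1+\rho_k},
\]
which is~\eqref{eq:prod}.

We prove the converse by induction on $m$. For $m=1$ take a constant input. For $m>1$, apply the induction hypothesis to species $2,\dots,m$ with average loads $\rho_k/(1-\theta)$, and add species~1 by Lemma~\ref{l:nest} with $b=\rho_1/\theta$. The average loads are then $\rho_1,\dots,\rho_m$. Letting $\theta$ and the approximation errors tend to zero gives~\eqref{eq:vertex}. This vector satisfies~\eqref{eq:prod} with equality for $S=\{1,\dots,k\}$, and any set has this form after relabeling.
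\end{proof}

For a given $\rho$, the product $\prod_k(1+\rho_k)$ is largest when the loads are equal. Thus the supremum of $G$ for $m$ species is
\[
\max_{\rho>0}\Big(1+\frac1\rho\Big)\Big(1-\Big(1+\frac\rho m\Big)^{-m}\Big).
\]
This equals $1$ for $m=1$, and $\max_\rho\big(1+\rho/(2+\rho)^2\big)=9/8$ for $m=2$. A single species can gain more at the expense of the others, since~\eqref{eq:vertex} corresponds to $G_1=(1+\rho)/(1+\rho_1)$.

\begin{remark}
The expressions $(1+\sum_k\rho_k)^{-1}$ and $\prod_k(1+\rho_k)^{-1}$ are the classical free fractions of an enzyme exposed to mutually exclusive and to independently binding inhibitors~\cite{CT}. Theorem~\ref{t:prod} says that periodic dosing can bring exclusive inhibitors arbitrarily close to the independent value, but never beyond it. The inequalities~\eqref{eq:prod}, with one extreme vector for each priority order, have the same form as the conservation laws for multiclass queues~\cite{SY}.
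\end{remark}

\subsection{Prescribed release rates}

Now fix $\lambda_1\le\dots\le\lambda_m$. Species with equal rates can be merged, so $m$ itself is not the relevant count. Define
\begin{equation}\label{eq:M}
M:=1+\sum_{k=1}^{m-1}\frac{\lambda_{k+1}-\lambda_k}{\lambda_{k+1}+\lambda_k}.
\end{equation}
This is the effective number of species~\cite{SP} when the similarity of two species is the ratio of the smaller rate to the larger. Equivalently, it is the magnitude of the set $\{\log\lambda_k\}\subset\mathbb R$, for which formula~\eqref{eq:M} is due to Leinster and Willerton~\cite{LW}. Since $\frac{b-a}{b+a}\le\min\{1,\frac12\log\frac ba\}$ for $0<a\le b$, we have
\begin{equation}\label{eq:Mrange}
1\le M\le\min\Big\{m,\;1+\frac12\log\frac{\lambda_m}{\lambda_1}\Big\}.
\end{equation}

\begin{theorem}\label{t:M}
Fix the release rates and $\rho>0$. Let $V$ be the supremum of $J$ over all periodic inputs with average total load $\rho$, divided among the species in any way. Then
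\begin{equation}\label{eq:Mbound}
V\le1-\Big(1+\frac\rho M\Big)^{-M},
\end{equation}
and
\begin{equation}\label{eq:order}
\frac{\rho^2e^{-\rho}}{2(M+\rho)}\le1-e^{-\rho}-V\le\frac{34\rho^2}{M}.
\end{equation}
\end{theorem}
\noindent The upper bounds on $V$ are proved in Appendix A.3, and the matching inputs are constructed in Appendix A.4.

When all rates are equal, $M=1$ and~\eqref{eq:Mbound} is the no-gain bound of~\cite{AMS}. At the other extreme,~\eqref{eq:Mbound} is approached by the systems of Theorem~\ref{t:prod} with equal loads. By~\eqref{eq:Mrange} and~\eqref{eq:order}, for fixed $\rho$, coming within $\varepsilon$ of $1-e^{-\rho}$ requires $\Omega(1/\varepsilon)$ species and a ratio $\lambda_m/\lambda_1$ of $e^{\Omega(1/\varepsilon)}$. The rates $\lambda_k=2^k$, for which $M=(m+2)/3$, show that both orders are correct.

\section{Discussion}\label{s:disc}

The optimality of constant inputs in~\eqref{eq:one} depends on all bound ribosomes having the same release rate. Without this assumption, a time-invariant objective can favor oscillating inputs, and all the proteins can benefit together. Oscillations in an occupancy system with a shared pool therefore need not indicate a time-varying objective.

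The benefit is limited, however. The gain in throughput is always below $30\%$, and it approaches its supremum only logarithmically in the spread of the residence times. For example, if $\rho=2$ and the residence times differ by a factor of at most $100$, then $M<3.31$ and~\eqref{eq:Mbound} gives $G<1.19$.

Several questions remain open. Theorem~\ref{t:M} determines the order of $1-e^{-\rho}-V$ but not its value. We also do not know the analogue of~\eqref{eq:Jstar} when the amplitude of each input is bounded separately, or when each transcript is a multi-site ribosome flow model as in~\cite{Raveh}.

\section*{Appendix: Additional Proofs}

\subsection*{A.1\quad Proof of Lemma~\ref{l:nest}}

Give the new species the index $0$, and define a $D$-periodic input as follows. On $I:=[0,\theta D)$, set $u_0=\lambda_0b$ and set all other inputs to zero. On $[\theta D,D)$, set $u_0=0$ and run the original input. Properties~1 and~3 hold by construction. To obtain property~2 we first let $\lambda_0\to0$ and then let $D\to\infty$.

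Let $\tilde w=(\tilde z,\tilde x_1,\dots,\tilde x_m)^\top$ be the periodic solution of the original system $\dot w=Q(t)w$ under the new inputs $u_1,\dots,u_m$. It does not depend on $\lambda_0$. For the periodic solution of the enlarged system, let $\hat x_0$ be the occupancy of the new species, $y:=1-\hat x_0$, and $\hat w:=(\hat z,\hat x_1,\dots,\hat x_m)^\top$. With $e_0:=(1,0,\dots,0)^\top$,
\[
\frac{\diff\hat w}{\diff t}=Q(t)\hat w+\dot y\,e_0,\qquad|\dot y|\le\lambda_0(1+b).
\]
The vector $\Delta:=\hat w-y\tilde w$ is periodic, has zero sum, and satisfies $\dot\Delta=Q(t)\Delta+\dot y\,(e_0-\tilde w)$. The forcing term also has zero sum. Lemma~\ref{l:contr}, applied to the original system, gives
\[
\|\Delta(t)\|_1\le\frac{2\lambda_0(1+b)}{\min_{k\ge1}\lambda_k}.
\]
Moreover $|y(t)-\mean y|\le\lambda_0(1+b)D$. Thus, for fixed $D$, we have $\hat w=\mean y\,\tilde w+O(\lambda_0)$ uniformly in $t$. Averaging the equation for $\hat x_0$ gives
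\[
1-\mean y=\frac bD\int_I\hat z\diff t=b\,\beta_D\,\mean y+O(\lambda_0),\qquad\beta_D:=\frac1D\int_I\tilde z\diff t .
\]
Hence $\mean y\to1/(1+b\beta_D)$ and $\hat w\to\tilde w/(1+b\beta_D)$ as $\lambda_0\to0$.

Finally, apply Lemma~\ref{l:share} to the zero input and the original input. As $D\to\infty$, we get $\beta_D\to\theta$, and the averages of $\tilde x_k$ and $\tilde z$ tend to $(1-\theta)\mean{x_k}$ and $\theta+(1-\theta)\mean z$. So property~2 holds if we choose $D$ large and then take $\lambda_0$ to be a sufficiently small power of two.\hfill$\blacksquare$

\subsection*{A.2\quad Proof of Theorem~\ref{t:all}}

Fix $\gamma<J^*(\ell,\rho,L)/\rho$. It suffices to find, for all large $m$, an admissible input with $\rho_k>0$ and $\mean{x_k}>\gamma\rho_k$ for every $k$.

Let $p$ and $\kappa$ be as in the proof of Theorem~\ref{t:exact}. By Bernoulli's inequality,
\[
J^*(\ell,\rho,L)=\frac\ell{1+\ell}+\kappa(1-p^{1+L})\le\frac\ell{1+\ell}+\kappa(1+L)(1-p)=\frac\rho{1+\ell}.
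\]
Hence there is $\ell'\in(\ell,\rho)$ with $1/(1+\ell')>\gamma$. By continuity there is $\rho'\in(\rho,L)$ with $J^*(\ell,\rho',L)>\gamma\rho'$. Define $\delta\in(0,1)$ by $(1-\delta)\rho'+\delta\ell'=\rho$.

Theorem~\ref{t:exact} provides a system, whose rates are distinct powers of two, and an input $u$ with total load in $[\ell,L]$, average total load $\rho'$, and throughput $J'>\gamma\rho'$. Multiplying all rates by $2^j$ and replacing $u(t)$ by $2^ju(2^jt)$ is a change of time scale. It preserves the average loads, the average occupancies, and the range of the total load. Also, a species with zero input is empty along the periodic solution. We may therefore assume that this system has $d\ge2$ species with rates $2^1,\dots,2^d$.

Let $m=N+d-1$ with $N\ge d$. Call species $k$ \emph{interior} if $d\le k\le N$, and call the other $2d-2$ species \emph{boundary} species. Apply Lemma~\ref{l:share} to the following inputs.
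\begin{itemize}
\item For each $j=0,\dots,N-1$, with weight $(1-\delta)/N$: the input that equals $2^ju_i(2^jt)$ for species $i+j$, $i=1,\dots,d$, and vanishes for all other species.
\item For each boundary species, with weight $\delta/(2d-2)$: the constant input that gives this species load $\ell'$ and vanishes for all other species.
\end{itemize}
The resulting total load lies in $[\ell,L]$ and has average $\rho$, and every $\rho_k$ is positive.

In the first family, an interior species takes each position $i=1,\dots,d$ exactly once. Its average load is therefore $(1-\delta)\rho'/N$, and as $D\to\infty$ its average occupancy tends to $(1-\delta)J'/N$. The ratio of the two is $J'/\rho'>\gamma$.

A boundary species has average load at most $\frac{\delta\ell'}{2d-2}+\frac{\rho'}N$, and its limiting average occupancy is at least $\frac\delta{2d-2}\cdot\frac{\ell'}{1+\ell'}$. Since $1/(1+\ell')>\gamma$, the ratio exceeds $\gamma$ for all large $N$. For each such $N$, a sufficiently large $D$ gives the required input.\hfill$\blacksquare$

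\subsection*{A.3\quad Proof of Theorem~\ref{t:M}: the upper bounds on $V$}

Let $\tau_k:=1/\lambda_k$ and $\tau_{m+1}:=0$, so that $\tau_1\ge\dots\ge\tau_{m+1}$. Partition $\{1,\dots,m\}$ into random blocks of consecutive indices by cutting between $k$ and $k+1$ with probability $1-\tau_{k+1}/\tau_k$, independently for each $k<m$. For $j\le k$, the block containing $j$ ends at $k$ with probability $(\tau_k-\tau_{k+1})/\tau_j$. Any two indices $j,k$ lie in the same block with probability
\[
K_{jk}:=\min\{\tau_j/\tau_k,\;\tau_k/\tau_j\}.
\]
For $\xi\in\mathbb R^m$ and a block $B$, write $\xi_B:=\sum_{k\in B}\xi_k$.

\begin{lemma}\label{l:mag}
For every $\xi\in\mathbb R^m$, we have $\E\sum_B\xi_B^2\ge(\sum_k\xi_k)^2/M$.
\end{lemma}
\begin{proof}
The left side equals $\xi^\top K\xi$, so $K$ is positive semidefinite. We use the weights of~\cite{LW}. Let $t_0:=t_m:=1$, let $t_k:=(\tau_k-\tau_{k+1})/(\tau_k+\tau_{k+1})$ for $1\le k<m$, and let $\omega_k:=(t_{k-1}+t_k)/2$. Then $\sum_k\omega_k=M$. With the convention $K_{j0}=K_{j,m+1}=0$,
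\[
(K\omega)_j=\frac12\sum_{k=0}^mt_k(K_{jk}+K_{j,k+1})=\frac12\sum_{k=0}^m|K_{jk}-K_{j,k+1}|=1,
\]
because the $j$th row rises monotonically from $0$ to $1$ and then falls monotonically to $0$. The Cauchy--Schwarz inequality gives
\[
\Big(\sum_k\xi_k\Big)^2=(\xi^\top K\omega)^2\le(\xi^\top K\xi)(\omega^\top K\omega)=M\,\xi^\top K\xi .\qedhere
\]
\end{proof}

Fix a periodic input, and let $y_k:=1-\sum_{j\le k}x_j$. Then $1=y_0\ge y_1\ge\dots\ge y_m=z>0$, and
\[
\frac{\dot y_k}{y_k}\ge\sum_{j\le k}\frac{\lambda_jx_j}{y_k}-\sum_{j\le k}u_j .
\]
The left side has average zero. Multiply by $\tau_k-\tau_{k+1}\ge0$, sum over $k$, and average. Since $\sum_{k\ge j}(\tau_k-\tau_{k+1})=\tau_j$, we obtain
\begin{equation}\label{eq:Phi}
\rho\ge\mean\Phi,\qquad\Phi:=\sum_{1\le j\le k\le m}\frac{\tau_k-\tau_{k+1}}{\tau_j}\,\frac{x_j}{y_k}.
\end{equation}

Fix a time $t$. Put $\xi_k:=\log(y_{k-1}/y_k)\ge0$ and $\Xi:=\sum_k\xi_k=\log(1/z)$. The coefficients in~\eqref{eq:Phi} are the probabilities computed above, so
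\[
\Phi=\E\sum_B\frac{\sum_{j\in B}x_j}{y_{\max B}}=\E\sum_B\big(e^{\xi_B}-1\big).
\]
The function $\psi(s):=(e^s-1)/s=\int_0^1e^{as}\diff a$ is convex and increasing. If $\Xi>0$, Jensen's inequality with the weights $\xi_B/\Xi$, followed by Lemma~\ref{l:mag}, gives
\[
\Phi=\Xi\;\E\sum_B\frac{\xi_B}\Xi\,\psi(\xi_B)\ge\Xi\,\psi\Big(\frac1\Xi\,\E\sum_B\xi_B^2\Big)\ge\Xi\,\psi\Big(\frac\Xi M\Big)=M\big(z^{-1/M}-1\big).
\]
If $\Xi=0$, the first and last expressions both vanish. Since $s\mapsto s^{-1/M}$ is convex,~\eqref{eq:Phi} yields $\rho\ge M(\mean z^{\,-1/M}-1)$. This proves~\eqref{eq:Mbound}.

Finally, $s-\log(1+s)\ge\frac{s^2}{2(1+s)}$ for $s\ge0$. Taking $s=\rho/M$ gives
\[
\Big(1+\frac\rho M\Big)^{-M}\ge e^{-\rho}\exp\Big(\frac{\rho^2}{2(M+\rho)}\Big)\ge e^{-\rho}+\frac{\rho^2e^{-\rho}}{2(M+\rho)},
\]
and the first inequality in~\eqref{eq:order} follows.\hfill$\blacksquare$

\subsection*{A.4\quad Proof of Theorem~\ref{t:M}: the construction}

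Lemma~\ref{l:nest} is not available here, because the rates are fixed. We compare~\eqref{eq:sys} instead with the occupancies
\[
a_k(t):=\lambda_k\int_0^\infty e^{-\lambda_ks}r_k(t-s)\diff s,\qquad A:=\sum_ka_k,
\]
that an unlimited pool would produce. In queueing theory $A$ is called the offered load (see, e.g.,~\cite{DMW}). Note that $\mean A=\mean r$, and that $x_k\le a_k$ by~\eqref{eq:conv}.

\begin{lemma}\label{l:offered}
For every periodic input, $\mean z\le e^{-\mean A}+\mathcal E(u)$, where
\[
\mathcal E(u):=\frac12\,\mean{(A-\mean A)^2}+\sum_{j,k}\frac{\lambda_j}{\lambda_j+\lambda_k}\,\mean{a_jr_k}.
\]
\end{lemma}
\begin{proof}
Fix $t$. For $s\le t$ let
\[
\nu(s):=\sum_ku_k(s)e^{-\lambda_k(t-s)},\qquad g(s):=\sum_jx_j(s)\big(1-e^{-\lambda_j(t-s)}\big),
\]
and let $\eta(s):=z(s)+g(s)=1-\sum_jx_j(s)e^{-\lambda_j(t-s)}$. Then $\eta(-\infty)=1$, $\eta(t)=z(t)$, and $\int_{-\infty}^t\nu=A(t)$. By~\eqref{eq:sys}, $\eta'=-\nu z=-\nu\eta+\nu g$. Variation of constants gives
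\[
z(t)\le e^{-A(t)}+\int_{-\infty}^t\nu(s)g(s)\diff s .
\]
The average over $t$ of the last integral is
\[
\sum_{j,k}\Big(\frac1{\lambda_k}-\frac1{\lambda_j+\lambda_k}\Big)\mean{x_ju_k}\le\sum_{j,k}\frac{\lambda_j}{\lambda_j+\lambda_k}\,\mean{a_jr_k}.
\]
Since $A\ge0$, Taylor's formula gives $\mean{e^{-A}}\le e^{-\mean A}+\frac12\mean{(A-\mean A)^2}$.
\end{proof}

Both $\mathcal E(u)$ and $(\mean A)^2$ are homogeneous of degree two in $u$. Hence the second inequality in~\eqref{eq:order} follows by rescaling once we find a periodic input with
\begin{equation}\label{eq:goal}
\mathcal E(u)<34\,(\mean A)^2/M .
\end{equation}
Such an input necessarily has $\mean A>0$.

\subsubsection*{Choice of the species}

Select species~1, and then repeatedly select the first species whose rate is at least $16$ times that of the last one selected. Suppose that $N$ species are selected. This divides the list into $N$ groups, each beginning with a selected species. The terms of~\eqref{eq:M} inside one group sum to at most $\frac12\log16$, and each of the $N-1$ terms between groups is at most one. Hence
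\begin{equation}\label{eq:MN}
M\le(1+\log4)N .
\end{equation}
Give all other species zero input, and relabel the selected ones as $1,\dots,N$. Their residence times $\tau_k=1/\lambda_k$ satisfy $\tau_k\le16^{-(k-j)}\tau_j$ for $j\le k$.

\subsubsection*{Choice of the input}

Let $P_k$ be the integer power of two with $\tau_k/2<P_k\le\tau_k$, and let $\delta:=P_N$. Let $\phi_1,\dots,\phi_N$ be independent phases, each uniform on $[0,P_1)$. Define pulse trains $\pi_k$ and, for $j<k$, windows $\chi_{jk}$ by
\begin{align*}
\pi_k(t)&:=\frac{P_k}\delta\,\ind\big\{t-\phi_k\in[0,\delta)+P_k\Z\big\},\\
\chi_{jk}(t)&:=\ind\big\{t-\phi_j\in[-(k-j)\tau_k,\delta)+P_j\Z\big\}.
\end{align*}
Take $u_k=\lambda_kr_k$, where
\[
r_k:=\pi_k\prod_{j<k}(1-\chi_{jk}).
\]
This input is $P_1$-periodic. Each species is supplied in pulses, and is switched off shortly before and during every pulse of a slower species. The distribution of the input is invariant under time shifts.

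For every $t$ we have $\E\pi_k(t)=1$ and, with $d=k-j$,
\begin{equation}\label{eq:window}
\E\chi_{jk}(t)\le\frac{(d+1)\tau_k}{P_j}\le2(d+1)16^{-d}\le4^{-d}.
\end{equation}
By independence, $\E r_k(t)\ge1-\sum_{d\ge1}4^{-d}=2/3$. Therefore
\begin{equation}\label{eq:EA}
\E\big[(\mean A)^2\big]\ge4N^2/9 .
\end{equation}
The integral of $\pi_k$ over any interval of length $P_k$ equals $P_k$, and $\lambda_kP_k\le1$. So for all phases $\mean{r_k}\le1$, and
\begin{equation}\label{eq:a2}
a_k(t)\le\lambda_k\int_0^\infty e^{-\lambda_ks}\pi_k(t-s)\diff s\le\frac{\lambda_kP_k}{1-e^{-\lambda_kP_k}}\le2 .
\end{equation}

\subsubsection*{The double sum in $\mathcal E$}

Fix $k$. For $j\le k$ we have $\mean{a_jr_k}\le2$. The coefficient $\lambda_j/(\lambda_j+\lambda_k)$ equals $1/2$ if $j=k$, and is at most $16^{-(k-j)}$ if $j<k$.

Now let $j>k$, and suppose that $r_k(t)>0$. Then $\chi_{kj}=1$, and hence $r_j=0$, throughout $[t-(j-k)\tau_j,\,t]$. By~\eqref{eq:a2}, $a_j(t)\le2e^{-(j-k)}$. Thus, for all phases,
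\begin{equation}\label{eq:loss}
\sum_{j,k}\frac{\lambda_j}{\lambda_j+\lambda_k}\,\mean{a_jr_k}\le N\Big(1+\frac2{15}+\frac2{e-1}\Big)\le3N .
\end{equation}

\subsubsection*{The fluctuations of $A$}

The time average of $(A-c)^2$ is smallest for $c=\mean A$. Taking $c=\E A(0)$ and using shift invariance gives $\E\,\mean{(A-\mean A)^2}\le\operatorname{Var}A(0)$.

We use the Efron--Stein inequality in the following form~\cite[Theorem~3.1]{BLM}. Let $F,F_1,\dots,F_N$ be square-integrable functions of independent random variables $\phi_1,\dots,\phi_N$, where $F_j$ does not depend on $\phi_j$. Then $\operatorname{Var}F\le\sum_j\E(F-F_j)^2$.

Take $F=A(0)$. Let $F_j$ be the value of $A(0)$ obtained by replacing $\pi_j$ and all $\chi_{jk}$, $k>j$, by zero. Then $F-F_j=a_j(0)-\sum_{k>j}W_{jk}$, where
\[
0\le W_{jk}\le\lambda_k\int_0^\infty e^{-\lambda_ks}\pi_k(-s)\chi_{jk}(-s)\diff s .
\]
By~\eqref{eq:a2}, $W_{jk}\le2$. By~\eqref{eq:window} and independence, $\E W_{jk}\le4^{-(k-j)}$. Hence $(\E W_{jk}^2)^{1/2}\le\sqrt2\cdot2^{-(k-j)}$, and Minkowski's inequality gives $\E(\sum_{k>j}W_{jk})^2\le2$. Since $a_j(0)$ and $\sum_{k>j}W_{jk}$ are both non-negative, $\E(F-F_j)^2\le4+2=6$. Therefore $\operatorname{Var}A(0)\le6N$.

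Combining this with~\eqref{eq:loss} and~\eqref{eq:EA} gives
\[
\E\,\mathcal E(u)\le6N<\frac{14}N\,\E\big[(\mean A)^2\big].
\]
So some choice of phases satisfies $\mathcal E(u)<14(\mean A)^2/N$. Since $14(1+\log4)<34$, inequality~\eqref{eq:MN} yields~\eqref{eq:goal}.\hfill$\blacksquare$

\end{document}
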